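# Exact non-equilibrium memory capacity of sparsely coded continuous attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A place cell network must store many maps and also let an external signal move its bump of activity through them. We determine how many random maps can be stored and driven, optimizing over all synaptic matrices and all signal profiles of a given gain. We consider $N$ leaky threshold neurons, of which a fraction $f\to0$ is active, with $fN\ge(\log N)^6$. The moving bump is required to reproduce itself up to a small fraction of errors. The capacity is asymptotically $\alpha_cN/(2\log(1/f))$, where $\alpha_c$ solves an explicit convex problem. A Hebbian rule attains it and, with a center–surround signal, tracks for all time under the full dynamics. On a line, $\alpha_c$ falls with the top speed $V$ only as $1/\log V$ for steady motion, but as $1/V$ if the velocity may change abruptly. In the plane the two laws are $(\log V)/V$ and $(\log V)/V^2$. We find all four constants.

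---

Continuous attractor models of the hippocampus represent an animal's position by a localized droplet of active neurons. One network holds many maps, and the synapses serving one map act as disorder in the others [1]. The number of maps that Hebbian synapses can hold at equilibrium has been computed with the replica method [2–4]. Battaglia and Treves found that it scales as $N/\log(1/f)$ when a small fraction $f$ of the $N$ neurons is active [2].

A limit on one learning rule need not be a limit on the network. For point attractors, Gardner therefore optimized over all synaptic matrices [5], and a Hebbian rule meets her bound when the code is sparse [6]. Her calculation has been extended to the classification of manifolds [7] and to static place cell maps [8].

A map is of little use unless the droplet can keep up with the animal. Tracking speeds are known for particular networks with one map [9], and Hebbian capacities have been calculated for droplets that propel themselves [10]. Zhong, Lu, Schwab and Murugan [11] introduced the capacity under external driving. They treated crosstalk between maps as a temperature that falls with speed, and required that the signal not teleport the droplet. For one connectivity and one signal shape, they argued for a speed limit and a velocity-dependent capacity of order $N/(\log N)^2$. This leaves open which limits apply to every network.

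Here we answer that question for large droplets in the sparse limit, using the time-dependent form of Gardner's retrieval criterion. We prove (a) an exact formula for the driven capacity, optimized over synaptic matrices and signal profiles, and (b) sharp laws for its decay at high speed in one and two dimensions. We know of no earlier bound on driven capacity that holds for all synaptic matrices. The proofs are in the Appendices.

### Moving droplets and their traces

We use the dynamics of [11] with a step activation function and no noise. Time is measured in membrane time constants:
$$\dot u_n=-u_n+\sum_{k\ne n}J_{nk}r_k+I_n(t),\qquad r_k=\mathbf 1\{u_k>0\}.\tag{1}$$
Statements about solutions of (1) also allow any $r_k\in[0,1]$ when $u_k=0$, so that solutions exist.

The environment $\Omega$ is a cubic torus of dimension $D$ and volume $1/f$. Let $B$ be the ball of volume one about the origin, and $R$ its radius. Neuron $n$ has place field center $z_n^\mu$ in map $\mu=1,\dots,M$. All centers are independent and uniform on $\Omega$. The droplet at $x$ in map $\mu$ is the pattern $\mathbf 1_B(z_n^\mu-x)$, with about $\ell=fN$ active neurons. Throughout,
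$$N\to\infty,\quad f\to0,\quad \ell\ge(\log N)^6,\quad \lambda=\log\frac1f,\quad M=\Big\lfloor\frac{\alpha N}{2\lambda}\Big\rfloor ,\tag{2}$$
with $D$, the load $\alpha>0$ and the top speed $V$ fixed. "With high probability" means with probability tending to one over the maps.

A *history* is a $V$-Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^D$ with $\gamma(0)=0$. It records that a droplet now at $x$ was at $x+\gamma(s)$ a time $s$ ago. Its *trace* and *temperature* are
$$\phi_\gamma(y)=\int_0^\infty e^{-s}\,\mathbf 1_B(y-\gamma(s))\,ds,\qquad T_\gamma=\|\phi_\gamma\|^2 .\tag{3}$$
Unmarked norms are $L^2$ norms, and functions on $\mathbb R^D$ are periodized when evaluated on $\Omega$. A trace has mass one, of which at least $1-e^{-1}$ lies within distance $R+V$ of the origin. Hence $c_V\le\|\phi_\gamma\|\le1$ for some $c_V>0$.

By (1), such a droplet gives neuron $n$ the recurrent potential
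$$U_n^\mu(x)=\sum_{k\ne n}J_{nk}\,\phi_\gamma(z_k^\mu-x).$$
For steady motion at speed $v$ on a line, the temperature is
$$T(v)=1-v(1-e^{-1/v})\le\frac1{2v}.\tag{4}$$
It decays as $1/v$, like the disorder temperature of [11].

### External signals of finite gain

A signal moving with the droplet adds an amount $S(z_n^\mu-x)$ to the potential of neuron $n$. The profile $S$ includes any uniform background current. It may be adapted to the network and to the history, but it is the same for all $\mu$ and $x$.

An unrestricted signal could create the droplet without any memory. Following [11], we keep the signal below the strength at which it would ignite neurons at an unrelated location.

**Definition.** A matrix $J$ *retrieves the maps along $\gamma$*, with gain $g\in[0,1)$ and error $\delta$, if there are a measurable $S:\Omega\to\mathbb R$, a baseline $\beta$ and a gap $\Delta\ge0$ with the following properties. Counts are averaged over $\mu$ and $x$.

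- **(R1)** At most $\delta\ell$ neurons have $\mathbf 1\{U_n^\mu(x)+S(z_n^\mu-x)>0\}\ne\mathbf 1_B(z_n^\mu-x)$.
- **(R2)** $S\ge\beta$ on at least half of $\Omega$, and $S\le\beta+g\Delta$ everywhere.
- **(R3)** At most $\delta N$ neurons have $U_n^\mu(x)+\beta+\Delta>0$.

Condition (R1) says that the moving droplet reproduces itself, as a stored pattern does in Gardner's theory. Conditions (R2) and (R3) say that the signal supplies at most a fraction $g$ of the depolarization that a typical neuron needs in order to fire. Its shape and its inhibitory part are otherwise free.

### Memory capacity of optimally wired networks

Let $\Gamma$ be the nonempty set of histories that the network must handle. Define
$$\mathcal E(\Gamma)=\min\Big\{\|\psi\|^2:\ \psi\in\overline{\operatorname{conv}}\Big\{\frac{\phi_\gamma(\cdot+a)}{\sqrt{T_\gamma}}:\gamma\in\Gamma,\ a\in B\Big\}\Big\}.\tag{5}$$
The minimizer $\psi^*$ is nonzero, because every function in the hull has mass at least $1-e^{-1}$ in a fixed ball. It satisfies $\langle\psi^*,\psi\rangle\ge\|\psi^*\|^2$ throughout the hull. Together with Cauchy–Schwarz, this gives the dual form
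$$\sqrt{\mathcal E(\Gamma)}=\max_{K\ne0}\kappa(K),\qquad \kappa(K)=\inf_{\gamma\in\Gamma,\,a\in B}\frac{\langle K,\phi_\gamma(\cdot+a)\rangle}{\|K\|\sqrt{T_\gamma}} .\tag{6}$$
A kernel $K$ defines the Hebbian matrix
$$J_{nk}=\frac1\ell\sum_{\mu=1}^M\tilde K(z_k^\mu-z_n^\mu)\quad(k\ne n),\qquad\tilde K=K-f\!\int\! K .\tag{7}$$

**Theorem 1.** *Assume (2), fix $g\in[0,1)$, and put*
$$\alpha_c=\frac{\mathcal E(\Gamma)}{(1-g)^2}.$$

*(a) Let $\alpha>\alpha_c$. There are $\delta>0$ and finitely many histories in $\Gamma$ such that, with high probability, no real matrix $J$ retrieves the maps along all of them with gain $g$ and error $\delta$.*

*(b) Let $\alpha<\alpha_c$. There is a bounded, compactly supported $K$ such that, for every $\delta>0$, both of the following hold with high probability.*

- *The matrix (7) retrieves the maps along every $\gamma\in\Gamma$ with gain $g$ and error $\delta$, using profiles $S_\gamma$ that are negative everywhere.*
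- *Take any map $\mu$ and any path $x(t)$ whose histories $\gamma_t(s)=x(t-s)-x(t)$ lie in $\Gamma$ for $t\ge0$. Apply the bounded currents $I_n=(1+\frac d{dt})S_{\gamma_t}(z_n^\mu-x(t))$, and start from $u_n(0)=U_n^\mu(x(0))+S_{\gamma_0}(z_n^\mu-x(0))$. Then every solution of (1) differs from the droplet at $x(t)$ in at most $\delta\ell$ neurons, for all $t\ge0$.*

Since $S_\gamma<0$, the signal alone fires no neuron. If $\Gamma=-\Gamma$, then $\psi^*$ is even by uniqueness, so $J$ can be taken symmetric.

The formula has a thermal interpretation. For $\|K\|=1$, the other maps add noise of variance about $T_\gamma M/N$ to each potential. Background neurons must fire with probability well below $f$, which requires a barrier $\sqrt{2\lambda T_\gamma M/N}\approx\sqrt{\alpha T_\gamma}$. The retrieved map must lift the droplet's neurons over a fraction $1-g$ of this barrier. This is the condition $\kappa(K)>(1-g)\sqrt\alpha$. Part (a) shows that no other choice of the $N^2$ weights does better.

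### Speed limits set by memory load

We compare two tasks. *Steady motion* consists of the histories $\gamma(s)=-vs$ with $|v|\le V$. *Arbitrary motion* consists of all $V$-Lipschitz histories. In each task, one matrix must serve every history.

**Theorem 2.** *As $V\to\infty$, $\mathcal E(\Gamma)$ is $1+o(1)$ times the following value.*

| | steady motion | arbitrary motion |
|---|---|---|
| $D=1$ | $\dfrac{\pi}{\log V}$ | $\dfrac{3}{2V}$ |
| $D=2$ | $\dfrac{3\sqrt\pi}{16}\,\dfrac{\log V}{V}$ | $\dfrac{\log V}{2\pi V^2}$ |

*For arbitrary motion on a line, $\mathcal E\le3/(2V)$ for every $V>0$.*

Here $V\to\infty$ after the limit (2). The same capacity asymptotics hold if the resting droplet must also satisfy (R1) with a constant profile, that is, without any positional signal (Appendix C).

Steady speed on a line is thus remarkably cheap. A fixed bounded kernel of finite range has $\kappa^2=O(1/V)$. The kernel $|y|^{-1/2}$, cut off at short and long distances, loses only a logarithm. Its recurrent input falls as $v^{-1/2}$, exactly as the noise $\sqrt{T(v)}$ does. A similar square-integrability argument selects a $t^{-1/2}$ decay in Benna and Fusi's theory of synaptic memory [12].

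Sudden starts are expensive. A droplet that has just left a resting place still carries a temperature of order one, while most of its trace lies far behind it. The best kernel is then asymptotically the tent $(1-|y|/V)_+$. Theorems 1 and 2 give a speed limit for arbitrary motion on a line that holds for every synaptic matrix:
$$V\,M_c\le\frac{3+o(1)}{4(1-g)^2}\,\frac N{\log(1/f)} .\tag{8}$$
Here $M_c$ is the capacity, and the constant is sharp at large $V$.

#### *Purely excitatory signals*

The signal in Theorem 1(b) inhibits the neurons around the droplet. The cup-shaped signal of [11] does not. On a line, call a signal at velocity $v$ *excitatory* if $S(y)=\int_0^\infty e^{-s}I(y+vs)\,ds$ for a bounded current profile $I\ge\beta$.

For the next result only, we assume that no synapse dominates its row:
$$\max_k|J_{nk}|\le\frac{\sqrt\ell}{\lambda}\Big(\frac1N\sum_kJ_{nk}^2\Big)^{1/2}\quad\text{for all }n.\tag{9}$$
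The factor $\sqrt\ell/\lambda$ is at least $(\log N)^2$.

**Theorem 3.** *Assume (2), and let $D=1$, $v>0$, $g\in[0,1)$ and $\alpha>T(v)/(2(1-g)^2)$. There is $\delta>0$ such that, with high probability, no matrix obeying (9) does both of the following with error $\delta$:*

- *satisfies (R1) at rest with a constant profile;*
- *retrieves the maps at velocities $\pm v$ with excitatory signals of gain $g$.*

By (4), these networks need $\alpha\le1/(4v(1-g)^2)$ even in steady motion. For them, the logarithmic law requires an inhibitory part in the signal.

We have found that the driven capacity of a sparse attractor network is fixed by the geometry of the droplet's traces. Speed is limited by memory load, and the limit depends strongly on dimension and on how abruptly the motion changes. Our results do not cover droplets of bounded size, the regime of the $N/(\log N)^2$ estimate in [11]. The upper bounds concern criterion (R1), so they do not address schemes that compute with the erroneous activity itself. The signal attaining the capacity has a sharp edge and a motion-dependent baseline. The exact capacity under a prescribed smooth signal is not determined here.

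---

## Appendix A: Upper bound for arbitrary synaptic matrices

Constants $c,C>0$ do not depend on $N$. Besides the inequalities of Bernstein and McDiarmid, we use five known facts.

- **Operator norm [13].** A matrix of size at most $N\times N$ with independent centered entries bounded by $b$ has norm at most $Cb\sqrt N$, except with probability $e^{-N}$.
- **Uniform frequencies [14].** Suppose a class of events cuts at most $A$ subsets from any $2M$ points. Then its frequencies in $M$ independent samples are all within $t$ of their probabilities, except with probability $4Ae^{-Mt^2/8}$. Half-spaces of $\mathbb R^d$ cut at most $(p+1)^{d+1}$ subsets from $p$ points.
- **Kolmogorov's lower bound [15].** Let $X$ be a sum of independent centered variables bounded by $b$, with variance $s^2$. If $t\to\infty$ and $tb/s\to0$, then $\Pr(X\ge ts)\ge e^{-(1+o(1))t^2/2}$.
- **Negative association [16].** This property is preserved by adding or concatenating independent vectors, by multiplying the whole vector by a real number, and by increasing maps of the coordinates. A sum of negatively associated indicators with mean $p$ is below $p/2$ with probability at most $e^{-p/8}$.
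- **Kolmogorov–Rogozin inequality [17].** Let $Q(X;t)$ be the largest probability that $X$ gives to an interval of length $t$. For independent $X_k$ and $0<t\le t'$,
$$Q\Big(\sum_kX_k;t'\Big)\le C\,\frac{t'}t\Big(\sum_k\big(1-Q(X_k;t)\big)\Big)^{-1/2}.$$

### Estimates that hold for all weights

Fix a neuron $n$. The relative positions $Z_k^\mu=z_k^\mu-z_n^\mu$, $k\ne n$, are independent and uniform. For a weight vector $w$ and a function $\psi$ on $\Omega$, put
$$X^\mu(\psi)=\sum_kw_k\Big(\psi(Z_k^\mu)-f\!\int\!\psi\Big),\qquad\sigma=\sqrt f\,\|w\|_2,\qquad d=\lceil\lambda^3/f\rceil .$$
By (2), $d\log N=o(M)$ and $\log N=o(Mf)$.

Cutting the integral (3) at $s=10\lambda$ changes a trace by at most $f^{10}$ pointwise. The cut trace is supported within distance $R+10V\lambda$ of the origin. In particular, periodization changes norms of traces by $o(1)$.

**Lemma 1.** *Let $\|\psi\|_\infty,\|\psi\|_1\le C$. With high probability, for all $w$ and all sets $P$ of maps,*
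$$\sum_{\mu\in P}X^\mu(\psi)\le(\|\psi\|+o(1))\,M\sigma\sqrt{2\lambda/\alpha}.$$

*Proof.* Let $A_k(P)=\sum_{\mu\in P}(\psi(Z_k^\mu)-f\int\psi)$. Apply Bernstein's inequality to the sum of the absolute values of all $M$ terms. With high probability, $|A_k(P)|\le C_1Mf$ for all $k$ and $P$.

For fixed $P$, Bernstein's inequality also gives $\Pr(|A_k|\ge t)\le2e^{-ct^2/(Mf)}$ for $t\le C_1Mf$. The variables $\min(|A_k|,C_1Mf)^2/(Mf)$ are therefore uniformly subexponential. They are independent, with means at most $\|\psi\|^2$. Their average exceeds $\|\psi\|^2+\lambda^{-1/4}$ with probability at most $e^{-cN/\sqrt\lambda}=o(2^{-M})$.

Hence $\sum_kA_k(P)^2\le(\|\psi\|^2+o(1))NMf$ for all $P$. Cauchy–Schwarz completes the proof. ∎

**Lemma 2.** *Fix $\psi$. With probability $1-o(1/N)$, the following holds for all sets $H$ of at most $d$ neurons and all half-spaces of $\mathbb R^H$. The fraction of maps for which $(\psi(Z_k^\mu))_{k\in H}$ lies in the half-space is within $o(1)$ of its probability.*

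*Proof.* These events cut $e^{O(d\log N)}=e^{o(M)}$ subsets from $2M$ points, so [14] applies. ∎

Choose points $y_1,\dots,y_q\in\Omega$ at mutual distances greater than $2(R+10V\lambda)$, with $q\ge c/(f\lambda^D)$. For $\eta\in(0,1/4)$ put
$$\Lambda=\sqrt{2(1-2\eta)\lambda}.$$

**Lemma 3.** *Fix a history with trace $\phi$, a shift $\zeta\in\Omega$ and $\epsilon>0$. Write $\phi^j=\phi(\cdot+\zeta+y_j)$. Consider triples $(H,w,G)$ such that:*

- *$|H|\le d$;*
- *$w\ne0$ vanishes on $H$, and $\|w\|_\infty\le\sigma\lambda^{-3/4}$;*
- *$G$ is the set of pairs $(\mu,j)$ with $j$ in some index set and $(\phi^j(Z_k^\mu))_{k\in H}$ in some half-space, and $|G|\ge\epsilon Mq$.*

*For empty $H$ the half-space condition is omitted. With high probability, for every such triple, at least $f^{1-\eta}|G|$ pairs in $G$ have $X^\mu(\phi^j)>\Lambda\sigma\|\phi\|$, and at least $|G|/4$ have $X^\mu(\phi^j)>-3\sigma\|\phi\|$.*

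*Proof.* Normalize $\|w\|_2=1$. For each $H$, take an $f^3$-net inside the set of allowed $w$. It has $e^{O(N\lambda)}$ points. Let $X'_{\mu j}$ be $X^\mu(\phi^j)$ computed with a net point and the cut trace.

The variance of $X'_{\mu j}$ is $(1+o(1))\sigma^2\|\phi\|^2$. The bounds of Kolmogorov and Chebyshev give
$$\Pr\big(X'_{\mu j}\ge(\Lambda+1)\sigma\|\phi\|\big)\ge f^{1-3\eta/2},\qquad\Pr\big(X'_{\mu j}\ge-2\sigma\|\phi\|\big)\ge\tfrac23 .$$

The cut traces have disjoint supports for different $j$. Their values at $Z_k^\mu$ thus form a nonnegative vector with at most one nonzero entry. Such a vector is negatively associated: increasing functions of disjoint coordinates, normalized to vanish at zero, are nonnegative and have product zero. Hence the $X'_{\mu j}$ are negatively associated. They are also independent of the positions of the neurons in $H$.

Condition on those positions and fix $G$. Each of the two counts over $G$ is at least half its mean, except with probability
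$$\exp\big(-\epsilon Mqf^{1-3\eta/2}/8\big)\le\exp(-Nf^{-\eta}).$$
There are $e^{O(N)}$ choices of $H$ and $G$, and $e^{O(N\lambda)}$ net points. A union bound covers them all.

Finally, let $w$ be arbitrary and use its nearest net point. The operator norm bound gives $\sum_\mu(X^\mu(\phi^j)-X'_{\mu j})^2\le CNf^6$ for every $j$. So the difference reaches $\sigma\|\phi\|$ for at most $C\lambda f^5Mq$ pairs. Removing these pairs leaves the stated counts. ∎

### Proof of Theorem 1(a)

Choose $\eta\in(0,1/4)$ with
$$(1-\eta)^2(1-2\eta)(1-g)^2\alpha>\mathcal E+\eta.\tag{A1}$$
Translation is continuous in $L^2$. So by (5) there are histories in $\Gamma$ with traces $\phi_1,\dots,\phi_L$, convex weights $p_i$, and small balls $B_i\subset B$ such that
$$\psi=\sum_ip_i\frac{\phi_i(\cdot+a_i)}{\|\phi_i\|}\quad\text{satisfies}\quad\|\psi\|^2\le\mathcal E+\eta\quad\text{whenever all }a_i\in B_i.$$
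Put $\epsilon=\eta/(4L)$. We take $\delta$ small in terms of these choices, and in particular $\sqrt\delta<\epsilon/30$.

**Choosing a neuron.** Draw $n$, $a_i\in B_i$ and $\zeta_i\in\Omega$ uniformly, independently of each other and of the maps. A *probe* $(\mu,y)$ places the droplet at $x=z_n^\mu-y$ in map $\mu$. For history $i$, the foreground probes are $(\mu,a_i)$ and the background probes are $(\mu,\zeta_i+y_j)$.

We use Lemma 1 for $\psi$, $\phi_1(\cdot+a_1)$ and $\phi_1(\cdot+\zeta_1+y_1)$. We use Lemma 2 at every probe location, and Lemma 3 for each $i$ with $\epsilon/5$. By Fubini's theorem, with high probability the maps are such that all these conclusions hold for all but $o(1)$ of the draws.

Fix such maps, and suppose that some $J$ retrieves them along all $L$ histories, with data $S_i,\beta_i,\Delta_i$. We claim that a draw also satisfies the following for every $i$.

1. Neuron $n$ is silent at no more than a fraction $\sqrt\delta$ of the foreground probes.
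2. It fires at no more than a fraction $\lambda f$ of the background probes.
3. $U_n+\beta_i+\Delta_i>0$ at no more than a fraction $\sqrt\delta$ of the background probes, and likewise of those with $j=1$.
4. $S_i(\zeta_i+y_j)\ge\beta_i$ for at least a quarter of the indices $j$.

By (R1) and (R3), the fractions in 1–3 have means at most $\delta/|B_i|$, $2f$ and $\delta$. By Markov's inequality, these conditions fail with probability at most $C\sqrt\delta+o(1)$. By (R2), the fraction in 4 has mean at least $1/2$. So condition 4 holds with probability at least $1/3$, independently for each $i$. The claim follows once $C\sqrt\delta<3^{-L}$. Fix such a draw.

**Separating the large synapses.** We use a head–tail splitting familiar from the study of threshold functions [18]. Let $H$ index the $d$ entries of row $n$ that are largest in absolute value. Let $w$ be that row with these entries set to zero. At the probe $(\mu,y)$,
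$$U_n=Y_i+X^\mu(\phi_i(\cdot+y)),\qquad Y_i=\sum_{k\in H}J_{nk}\phi_i(Z_k^\mu+y)+f\sum_kw_k .$$
Probabilities involving $Y_i$ will refer to fixed weights and fresh uniform positions. They do not depend on $y$.

By Lemma 1 for $\pm w$, there is $\rho=C\sigma\sqrt\lambda$ such that $|X^\mu|\le\rho$ for 97% of the maps, both at $y=a_1$ and at $y=\zeta_1+y_1$. Put $t=-\beta_1-g\Delta_1$. Conditions 1 and 3 and Lemma 2 give $\Pr(Y_1>t-\rho)\ge0.9$ and $\Pr(Y_1\le t+\rho)\ge0.9$. Thus
$$\Pr(t-\rho<Y_1\le t+\rho)\ge0.8,$$
and in particular $\sigma>0$.

Let $b=\min_{k\in H}|J_{nk}|\ge\|w\|_\infty>0$. For some $c>0$, we have $\phi_1\ge2c$ on a set of volume $c$, while $\phi_1<c$ on half of $\Omega$. So each of the $d$ random terms of $Y_1$ has $Q(\,\cdot\,;cb)\le1-cf$. The Kolmogorov–Rogozin inequality gives
$$0.8\le C(1+\rho/b)(df)^{-1/2}.$$
Since $df\ge\lambda^3$, we get $\|w\|_\infty\le b\le C\sigma/\lambda$. Hence Lemma 3 applies to $w$.

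**The background forces a barrier.** Put $\sigma_i=\sigma\|\phi_i\|$. Choose $\omega_i$ with $\Pr(Y_i\ge\omega_i)\ge\epsilon\ge\Pr(Y_i>\omega_i)$. Let $G$ be the set of background probes with $Y_i\ge\omega_i$ and $S_i\ge\beta_i$. By condition 4 and Lemma 2, $|G|\ge\epsilon Mq/5$.

The first count in Lemma 3 exceeds $\lambda fMq$. By condition 2, the neuron is silent at one of those probes. The second count exceeds $\sqrt\delta Mq$. By condition 3, one of those probes has $U_n+\beta_i+\Delta_i\le0$. Therefore
$$\omega_i+\beta_i\le-\Lambda\sigma_i,\qquad\omega_i+\beta_i+\Delta_i\le3\sigma_i.\tag{A2}$$
Combining these with weights $1-g$ and $g$ gives
$$\omega_i+\beta_i+g\Delta_i\le-\big((1-g)\Lambda-3\big)\sigma_i .$$

**The foreground cannot cross it.** By condition 1 and Lemma 2, there is a set $P$ of at least $(1-\eta)M$ maps in which, at all $L$ foreground probes, the neuron fires and $Y_i\le\omega_i$. Since $S_i\le\beta_i+g\Delta_i$, these maps have $X^\mu(\phi_i(\cdot+a_i))>((1-g)\Lambda-3)\sigma_i$ for every $i$. By linearity, $X^\mu(\psi)>((1-g)\Lambda-3)\sigma$ on $P$. Lemma 1 now gives
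$$(1-\eta)\big((1-g)\Lambda-3\big)\le\big(\sqrt{\mathcal E+\eta}+o(1)\big)\sqrt{2\lambda/\alpha}.$$
For large $N$ this contradicts (A1). ∎

## Appendix B: Tracking by a Hebbian network

The function $\kappa$ is continuous on $L^2\setminus\{0\}$. So we can choose a bounded, compactly supported $K$ with $\|K\|=1$, and a number $\theta$, such that $\sqrt\alpha<\theta<\kappa(K)/(1-g)$. Put
$$\eta=\tfrac14c_V\big(\kappa(K)-(1-g)\theta\big).$$

Fix a map $\mu$ and drop its index. Write $J=J^0+\Xi$, where $J^0$ is its own term in (7). The crosstalk $\Xi$ is independent of this map. All failure probabilities below are smaller than any power of $1/N$, so the conclusions hold for all maps together.

The errors made by the dynamics depend on $\Xi$. As in rigorous work on the Hopfield model [19], we therefore control all small error patterns at once.

### Exponential moments of the crosstalk

**Lemma 4.** *Let $p,p'\in[-1,1]^N$ be fixed vectors with disjoint supports of size $O(\ell)$. Let $0<b=O(\lambda)$ satisfy $b\|p\|_1=O(\ell)$. Then*
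$$\log\mathbb E\,e^{b\,p^\top\Xi p'}\le(1+o(1))\,\frac{\alpha b^2}{4\lambda\ell}\,\|p\|_2^2\,\|p'\|_2^2\;e^{2b\|K\|_\infty\|p\|_1/\ell}.$$
*For overlapping supports, the bound holds with $4b$ in place of $b$ on the right.*

*Proof.* Another map $\nu$ contributes $\sum_kp'_kF(z_k^\nu)$, where $F(z)=\ell^{-1}\sum_np_n\tilde K(z-z_n^\nu)$. The function $F$ has mean zero on $\Omega$ and is bounded by $A=2\|K\|_\infty\|p\|_1/\ell$. We use $e^t\le1+t+t^2e^{|t|}/2$. Given $F$, the exponential moment of this contribution is at most
$$\exp\big(\tfrac12b^2e^{bA}f\,\|p'\|_2^2\,\|F\|^2\big).$$

Put $\hat F=\ell\|F\|/\|p\|_2$. Then $\mathbb E\hat F^2\le1$, and McDiarmid's inequality gives $\Pr(\hat F>1+t)\le e^{-t^2/2}$. Hence $\mathbb Ee^{a\hat F^2}\le1+a+O(a^2)$ as $a\to0$. Here
$$a=\frac{b^2e^{bA}f\,\|p\|_2^2\|p'\|_2^2}{2\ell^2}=O(\lambda^2f)\to0 .$$
Multiplying over the $M-1$ independent maps proves the first bound.

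For overlapping supports, let $E$ be a uniformly random set of neurons. Since $\Xi$ has zero diagonal, $p^\top\Xi p'$ is the average of $4(p\mathbf 1_E)^\top\Xi(p'\mathbf 1_{E^c})$. Apply Jensen's inequality. ∎

### Uniform control of the potentials

It suffices to treat small $\delta$. Put $m=\lfloor\sqrt\delta\,\ell/\lambda\rfloor$ and $\Sigma_\varepsilon=\{y:\,||y|-R|\le\varepsilon\}$. Choose $\varepsilon$ so that $\Sigma_{2\varepsilon}$ has volume $\delta/3$.

Call $e\in[-1,1]^N$ *admissible* if, apart from at most $3m$ neurons, it is supported on the neurons in one translate of $\Sigma_\varepsilon$. Let $\mathcal C$ be the convex hull of the admissible vectors.

**Lemma 5.** *For any $\eta>0$ and all sufficiently small $\delta$, there is $W$ such that the following holds with high probability. Take any $x$, any history $\gamma$ and any $e\in\mathcal C$. Put $\Phi_k=\phi_\gamma(z_k-x)$ and $h=J(\Phi+e)$. Then, apart from at most $3m$ neurons,*
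$$\begin{aligned}|h_n-\langle K,\phi_\gamma(\cdot+z_n-x)\rangle|&\le\eta&&\text{if }|z_n-x|\le W,\\ h_n&\le\theta\|\phi_\gamma\|+\eta&&\text{otherwise.}\end{aligned}$$
*Moreover, $h_n\le\eta$ for all but $o(N)$ neurons.*

*Proof.* **Reduction to finitely many traces.** Take a grid of $O(1/f)$ points that comes within $\varepsilon/2$ of every point of $\Omega$. With high probability, each translate of $\Sigma_{2\varepsilon}$ by a grid point holds at most $\delta\ell/2$ neurons. Every $e\in\mathcal C$ then has $\|e\|_1\le\delta\ell$.

Cover $B$ by $n_0$ translates of $\Sigma_\varepsilon$, so that every droplet pattern lies in $n_0\mathcal C$. Choose $s_0\ge1$ with $e^{-s_0}\le\min(\delta,1/n_0)$. By the Arzelà–Ascoli theorem, finitely many histories $\gamma'$ approximate all histories within $\varepsilon/2$ on $[0,s_0]$. Let $\phi'$ be the trace of $\gamma'$ cut at $s_0$. It still has $\|\phi'\|\ge c_V$. For a grid point $x'$, put $\Phi'_k=\phi'(z_k-x')$.

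Two balls of radius $R$ with centers within $\varepsilon$ differ only inside a translate of $\Sigma_\varepsilon$. So each $(x,\gamma)$ has an approximant $(x',\gamma')$ with
$$\Phi-\Phi'\in2\mathcal C,\qquad\|\phi_\gamma(\cdot-x)-\phi'(\cdot-x')\|\le\sqrt\delta+\delta.\tag{B1}$$
Thus $\Phi+e=\Phi'+e'$ with $e'\in3\mathcal C$. Let $W$ exceed the support radius of $K$ by $R+Vs_0+1$.

**The retrieved map.** Bernstein's inequality gives, simultaneously for all approximants and all $n$,
$$\|\Phi'\|_2^2=(\|\phi'\|^2+o(1))\ell,\qquad(J^0\Phi')_n=\langle K,\phi'(\cdot+z_n-x')\rangle+o(1).$$
It also shows that $O(\ell)$ neurons lie within $W+1$ of each grid point. The inner product vanishes when $|z_n-x|>W$. Further, $|(J^0e')_n|\le6\|K\|_\infty\delta$.

**The crosstalk.** Condition on the retrieved map. Note that $\log\binom Nm=(1+o(1))\lambda m$ and $\lambda m\sim\sqrt\delta\,\ell$. Each of the next three statements fails with probability at most $e^{-c\lambda m}$, even after a union bound over approximants and grid points.

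*(i) For every $e\in\mathcal C$, fewer than $m$ neurons have $|(\Xi e)_n|>C_0\sqrt\delta$, where $C_0$ does not depend on $\delta$.*

By convexity, it suffices to prove $p^\top\Xi p'\le C_0\sqrt\delta\,m$ for $p,p'\in\{0,\pm1\}^N$, where $p$ has $m$ nonzero entries and $p'$ is admissible. There are at most $e^{C\lambda m}$ such pairs. With $b=\lambda/\sqrt\delta$, Lemma 4 bounds the logarithmic moment by $C\lambda m$. Neither constant depends on $\delta$. A given pair therefore fails with probability at most $e^{(C-C_0)\lambda m}$. Take $C_0$ large.

*(ii) Fewer than $m$ neurons with $\Phi'_n=0$ have $(\Xi\Phi')_n>\theta\|\phi'\|$.*

Let $p$ be the indicator of a set of $m$ neurons with $\Phi'_n=0$. Apply the disjoint case of Lemma 4 with $p'=\Phi'$ and $b=2\lambda\theta/(\alpha\|\phi'\|)$. All $m$ neurons exceed the level with probability at most
$$\exp\Big(-\frac{\theta^2}\alpha\,\lambda m\,\big(2-e^{C\sqrt\delta}-o(1)\big)\Big),$$
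where $C$ does not depend on $\delta$. Since $\theta^2>\alpha$, this outweighs the $\binom Nm$ choices when $\delta$ is small.

*(iii) Within distance $W+1$ of any grid point, fewer than $m$ neurons have $|(\Xi\Phi')_n|>\eta/2$.*

Use Lemma 4 with $b=c'\lambda$. A given signed set of $m$ neurons violates the bound with probability at most $\exp((Cc'^2-c'\eta/2)\lambda m)$. There are only $(C\ell/m)^m=e^{o(\lambda m)}$ signed sets in this region. Take $c'$ small.

**Conclusion.** Write $h=J^0\Phi'+J^0e'+\Xi e'+\Xi\Phi'$. Discard the exceptions in (i) for $e'/3$, in (ii), and in (iii) at the grid point $x'$. Apart from $\Xi\Phi'$, all remaining errors, including those from (B1), total $O(\sqrt\delta)+o(1)$. This is below $\eta/2$ for small $\delta$, which proves the two displayed bounds. Using (iii) at every grid point shows that $h_n\le\eta$ for all but $O(\ell+m/f)=o(N)$ neurons. ∎

### Proof of Theorem 1(b)

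For $\gamma\in\Gamma$, put $\Delta=\theta\|\phi_\gamma\|$ and $\beta=-\Delta-2\eta$. Define
$$S_\gamma(y)=\begin{cases}\beta+g\Delta,&|y|\le R,\\ \beta-1,&R+\varepsilon\le|y|\le W,\\ \beta,&|y|\ge W+1,\end{cases}$$
and interpolate linearly in $|y|$. This profile is negative and satisfies (R2). The last claim of Lemma 5 gives (R3).

Let $e\in\mathcal C$, and let $n$ be a neuron that is not exceptional in Lemma 5. Its total potential $h_n+S_\gamma(z_n-x)$ is

- at least $(\kappa(K)-(1-g)\theta)\|\phi_\gamma\|-3\eta\ge\eta$ inside the droplet;
- at most $1+\eta+\beta-1\le-\eta$ at distances from $R+\varepsilon$ to $W$;
- at most $\Delta+\eta+\beta=-\eta$ beyond $W$.

So the resulting activity differs from the droplet by an admissible vector, which has at most $\delta\ell$ nonzero entries. This stays true if every potential is perturbed by less than $\eta$. Taking $e=0$ proves (R1).

Now consider a solution of (1) along the path $x(t)$. The currents are bounded because $S_\gamma(y)$ is Lipschitz in $y$ and $\|\phi_\gamma\|$, and $\|\phi_{\gamma_t}\|$ is Lipschitz in $t$. Let $e(t)$ be the activity minus the droplet pattern. Integrating (1) gives
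$$u_n(t)=\big[J(\Phi(t)+\bar e(t))\big]_n+S_{\gamma_t}(z_n-x(t)),\qquad\bar e(t)=\int_0^t\exp(t'-t)\,e(t')\,dt' .$$

Let $t_*\ge0$ be the supremum of the times $t$ such that $e$ is admissible on $[0,t)$, and suppose $t_*$ is finite. For $t\in[t_*,t_*+t_1]$, the vector $\bar e(t)$ differs from a member of $\mathcal C$ by at most $t_1$ in each coordinate. Choose $t_1>0$ with $t_1\max_n\sum_k|J_{nk}|<\eta$. Then $e(t)$ is admissible throughout this interval, a contradiction. Hence $t_*=\infty$. ∎

## Appendix C: Solution of the variational problem

We prove Theorem 2. Write $\phi_\gamma=\mathbf 1_B*\pi_\gamma$, where $\pi_\gamma$ is the law of $\gamma(s)$ for an exponential time $s$ of mean one. For a positive measure $\pi$, the norm $\|\mathbf 1_B*\pi\|$ is at most the mass of $\pi$. It is also at most the $L^2$ norm of the density of $\pi$, when there is one.

Upper bounds come from mixtures in (5) with $a=0$. Lower bounds come from (6), using that every nonnegative, radial, nonincreasing $K$ satisfies
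$$\langle K,\phi_\gamma(\cdot+a)\rangle\ge\int_0^\infty e^{-s}K(|\gamma(s)|+2R)\,ds\qquad(a\in B).\tag{C1}$$
Put $K_0(y)=(1-|y|/(3R))_+$. Below, $\epsilon>0$ is arbitrary, $v_0$ is large in terms of $\epsilon$, and $V\to\infty$ before $\epsilon\to0$.

### Steady motion on a line

At speed $v$, the measure $\pi_\gamma$ has density $v^{-1}e^{-|y|/v}$ on a half-line. After multiplication by $\sqrt{2v}$ and $\sqrt{2v'}$, two such densities on the same half-line have inner product
$$\frac{2\sqrt{vv'}}{v+v'}=\operatorname{sech}\Big(\tfrac12\log\frac v{v'}\Big).$$
On opposite half-lines they are orthogonal.

Mix both directions equally, with $\log v$ uniform on $[\log v_0,\log V]$. By (4), $T(v)\ge(1-\epsilon)/(2v)$ in this range. Since $\int_{\mathbb R}\operatorname{sech}(t/2)\,dt=2\pi$,
$$\mathcal E\le\frac{\pi}{(1-\epsilon)\log(V/v_0)} .$$

For the lower bound, take $K=(1+|y|)^{-1/2}\mathbf 1\{|y|\le V\log V\}+AK_0$. For $v_0\le v\le V$, the integral in (C1) is at least $(1-\epsilon)\sqrt{\pi/v}$, and hence at least $(1-\epsilon)\sqrt{2\pi T(v)}$. The last bound also holds for $v\le v_0$ if the constant $A$ is large in terms of $v_0$. Since $\|K\|^2\sim2\log V$, we get $\mathcal E\ge((1-\epsilon)^2-o(1))\pi/\log V$.

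### Arbitrary motion on a line

For $x\in[-1,1]$, let $\gamma_x(s)=V\operatorname{sgn}(x)\min(s,|x|)$. This droplet rested at $Vx$ and then ran to the origin. Its measure has an atom of mass $e^{-|x|}$, so $\|\phi_{\gamma_x}\|\ge e^{-|x|}$.

Let $\nu(x)=(1-x^2)/2$, which has mass $2/3$ on $[-1,1]$. The measure $\int e^{|x|}\pi_{\gamma_x}\nu(x)\,dx$ has density at $Vy$, $|y|\le1$, equal to
$$\frac1V\Big[\nu(y)+e^{-|y|}\!\int_{|y|}^1e^x\nu(x)\,dx\Big]=\frac1V\Big[\frac{1-y^2}2+\frac{(1-|y|)^2}2\Big]=\frac{1-|y|}V .$$
The squared norm of this density is $2/(3V)$. Traces are nonnegative, so the mixture of normalized traces with weight $\frac32\nu$ gives
$$\mathcal E\le\frac94\cdot\frac2{3V}=\frac3{2V}.$$

Conversely, take $K=(1-|y|/V)_+$, so that $\|K\|^2=2V/3$. For any history put
$$P=\int_0^\infty e^{-s}K(\gamma(s))\,ds\ge e^{-1},\qquad\rho(s)=\frac1V\max_{s'\le s}|\gamma(s')| .$$
Then $0\le\rho'\le1$. Split $\pi_\gamma$ using the weights $e^{-s}\rho'$ and $e^{-s}(1-\rho')$.

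At almost every $s$ with $\rho'(s)>0$ we have $|\gamma(s)|=V\rho(s)$. So the first part has density at most $1/V$, and hence $L^2$ norm at most $V^{-1/2}$. Integration by parts shows that the second part has mass $\int e^{-s}(1-\rho)\,ds\le P$. Therefore $\|\phi_\gamma\|\le P+V^{-1/2}$.

The integral in (C1) is at least $P-1/V$. Thus $\kappa(K)^2\ge(1-O(V^{-1/2}))\,3/(2V)$.

### Motion in the plane

Here $R=\pi^{-1/2}$. For steady motion in the direction of a unit vector $\hat e$,
$$T(v)=\frac1{2v}\int_{\mathbb R}e^{-|t|/v}\,|B\cap(B+t\hat e)|\,dt\sim\frac1{2v}\int_{-R}^R4(R^2-y^2)\,dy=\frac{8R^3}{3v}.$$

Averaging $\pi_\gamma$ over directions at speed $V$ gives the density $\bar\pi(y)=e^{-|y|/V}/(2\pi V|y|)$. Bound its part in $|y|\le1$ by its mass, and the rest by its $L^2$ norm. This gives
$$\|\mathbf 1_B*\bar\pi\|^2\le(1+o(1))\frac{\log V}{2\pi V^2}.\tag{C2}$$

For both lower bounds take $K=(1+|y|)^{-1}\mathbf 1\{|y|\le V\}$. Then $\|K\|^2\sim2\pi\log V$, and
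$$\int_0^\infty e^{-s}K(vs+2R)\,ds\ge(1-\epsilon)\frac{\log v}v\qquad(v_0\le v\le V).\tag{C3}$$

*Steady motion.* Dividing (C2) by $T(V)$ gives
$$\mathcal E\le(1+o(1))\frac{3\log V}{16\pi R^3V},$$
which is the stated value. For the lower bound, use (C3) and the fact that $(\log v)^2/v$ decreases for $v\ge e^2$. For $v\le v_0$, the integral in (C1) stays bounded away from zero, so these speeds do not affect the bound. The result is the same value, up to a factor $1-O(\epsilon)$.

*Arbitrary motion.* Every history has $|\gamma(s)|\le Vs$ and $T_\gamma\le1$. So (C3) with $v=V$ gives the lower bound.

For the upper bound, put $b=(\log V)^{-1/4}$. Let the droplet rest at a uniform point of the disc of radius $bV$ and then run straight to the origin at speed $V$. Each such trace has norm at least $e^{-b}\to1$. The averaged atoms have $L^2$ norm at most $1/(bV)=o(\sqrt{\log V}/V)$. The averaged remainder is dominated by $\bar\pi$. Now (C2) finishes the proof of Theorem 2. ∎

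### Memory without a positional signal

In all four cases $\|K\|\to\infty$, while $\|K\|\sqrt{\mathcal E}$ stays bounded. Adding a large fixed multiple of $K_0$ therefore preserves the asymptotic lower bounds.

After this addition, normalize $K$ and put $h(a)=\langle K,\mathbf 1_B(\cdot+a)\rangle$. This function is radial and nonincreasing, and strictly decreasing near $|a|=R$. If the multiple is large enough, its value $h_R$ at radius $R$ exceeds $\sqrt{\alpha_c}$, and hence exceeds $\theta$.

Apply Lemma 5 at rest with arbitrarily small $\eta$, and take $S\equiv-h_R$. All errors lie in an arbitrarily thin shell, apart from $o(\ell)$ neurons. So (R1) holds at rest with a constant profile, for every $\delta>0$.

## Appendix D: Speed limit for excitatory signals

We prove Theorem 3 with the notation of Appendix A. By (9), we may take $H$ empty and let $w$ be the whole row. Then $Y=f\sum_kw_k$ is constant. Suppose that $J$ performs both tasks. Let $\beta_0$ be the constant profile at rest, and let $\phi_\pm,\beta_\pm,\Delta_\pm$ belong to the velocities $\pm v$.

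Fix a small $\eta$, and then a much smaller $\delta$. Draw $n$ and the shifts as before, and draw $a$ uniformly from $[\frac12-\eta,\frac12]$. The same use of Markov's inequality gives a draw with these properties:

- Lemmas 1 and 3 hold for the functions used below.
- Condition 2 holds at rest, and condition 3 holds at velocities $\pm v$.
- On a set $P$ of at least $(1-\eta)M$ maps, the neuron is in the correct state at the probes $\pm a$ and $\pm(a+\eta)$, for all three histories.

We have $\sigma>0$, since otherwise the state at rest would not depend on position. As in (A2),
$$Y+\beta_0\le-\Lambda\sigma,\qquad Y+\beta_\pm+\Delta_\pm\le3\sigma.\tag{D1}$$

**The trailing edge bounds the baseline.** Let $\mu\in P$ and $h(y)=\sum_kw_k\mathbf 1_B(Z_k^\mu+y)$. At velocity $v$, the total potential $u(y)$ at the probe $y$ satisfies
$$u(-a-\eta)=e^{-\eta/v}u(-a)+\int_0^{\eta/v}e^{-s}(h+I)(-a-\eta+vs)\,ds .$$
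The neuron fires at $-a$ and is silent at $-a-\eta$, so the integral is negative. Since $I\ge\beta_+$,
$$\sum_kw_k\chi(Z_k^\mu)+\beta_+<0,$$
where $\chi$ is a fixed weighted average of the functions $\mathbf 1_B(\cdot+y)$ over $y\in[-a-\eta,-a]$.

At rest, $h(-a)+\beta_0>0$. Subtracting gives $\beta_+-\beta_0<X^\mu(\mathbf 1_B(\cdot-a)-\chi)$ on $P$. The function on the right has integral zero and norm at most $\sqrt{2\eta}$. Lemma 1 and the mirror argument give
$$\beta_\pm\le\beta_0+C\sigma\sqrt{\eta\lambda},$$
with $C$ depending only on $\alpha$.

**The leading edge bounds the load.** Combining this with (D1),
$$Y+\beta_\pm+g\Delta_\pm\le-\Lambda'\sigma,\qquad\Lambda'=(1-g)\big(\Lambda-C\sqrt{\eta\lambda}\big)-3 .$$
The neuron fires at the leading edge, so $X^\mu(\phi_\pm(\cdot\pm a))>\Lambda'\sigma$ on $P$.

These two functions are bounded by one and are supported on $(-\infty,\eta]$ and $[-\eta,\infty)$ respectively. Their average has squared norm at most $T(v)/2+\eta$. Lemma 1 gives
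$$(1-\eta)\Lambda'\le\big(\sqrt{T(v)/2+\eta}+o(1)\big)\sqrt{2\lambda/\alpha}.$$
For small $\eta$ and large $N$, this contradicts $(1-g)^2\alpha>T(v)/2$. ∎
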